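# Signum-Based Economic Dispatch with Arbitrary Convex Costs: Worst-Case Settling Time under Disturbances Is Polynomial for Two Resources and at Least Doubly Exponential for Three

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fixed-time guarantees for distributed economic dispatch usually rely on the curvature of the generation costs. This paper determines when the standard continuous-time signum protocol has a scalable settling time that is independent of the costs. Each of $N$ generators supplies $d$ resources from a compact convex set at an arbitrary convex cost. The demand is strictly feasible and the initial dispatch is feasible. The graph switches but stays connected, and link disturbances conserve the total and are smaller than the gain. For $d=1$, the worst-case settling time is linear in $N$. For $d=2$, it is at most polynomial in $N$. For $d\ge3$ and any positive disturbance bound, it is at least $2^{2^{\Omega(N)}}$, even on a fixed graph with piecewise-linear costs.

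## I. Introduction

Economic dispatch (ED) divides a given demand among generators at the least total cost. In a distributed solution, neighboring generators compare incremental costs and shift output toward the cheaper one. Such exchanges preserve load balance and need no control center. When they are linear in the incremental costs, convergence is asymptotic. For smooth convex costs on switching graphs, the time to reach a given accuracy can then be made quadratic in the number of generators [2].

Signum-type laws can reach the optimum exactly [3], [4], and *fixed-time* stability [5] asks that they do so by a deadline valid for all initial conditions. Baranwal, Garg, Panagou and Hero [1] obtained such a deadline for ED under switching topology and additive disturbances. Their generators supply one resource at quadratic cost. Their gain and deadline depend on the cost coefficients, and generation limits are handled by an outer loop. Other fixed-time gradient flows use strong convexity or a gradient-dominance inequality [6]. Recent one-bit schemes treat a scalar resource [7].

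An operator who wants to promise a deadline needs more. Costs are private, and market bids have no curvature. Many units also supply coupled resources, such as heat and power, or energy in consecutive periods. The question is therefore whether a deadline can be set from the size of the network and the ranges of the generators alone, and how it grows with the network.

The usual Lyapunov argument is unavailable, since a planar convex function need not satisfy any Kurdyka–Łojasiewicz inequality [8], [9]. The closest results that are independent of the function bound the length of exact gradient curves and of self-contracted curves [10]–[12]. They do not cover switched and disturbed trajectories, and their constants grow at least exponentially with the dimension, which here is proportional to $N$. For a relaxed class of curves, [13] found finite length in the plane and infinite length in three-dimensional space. The threshold found here concerns the number of resources, in a state space of unbounded dimension.

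For the exchange law of [1], and under the assumptions listed in the abstract, the contributions are:

**One resource**: The settling time is at most linear in $N$, with a constant that is exact for even $N$ (Theorem 1).

**Two resources**: The optimum is reached in time polynomial in $N$, uniformly over all convex costs and all operating regions of a given size (Theorem 2). Generation limits hold throughout, and there is no outer loop.

**Three resources**: For any positive disturbance bound, every deadline that is uniform over the costs is at least doubly exponential in $N$ (Theorem 3).

Thus, in the presence of disturbances, this law has a polynomial cost-independent deadline if and only if $d\le2$.

## II. Preliminaries

### A. Notation

We write $a^\pm=\max(\pm a,0)$ and $[X]_s^t=X(t)-X(s)$. Superscripts on vectors denote resources. The letter $K$ denotes absolute constants, which may change from line to line. Let $\mathrm{Sgn}(z)=\{z/|z|\}$ for $z\ne0$, and $\mathrm{Sgn}(0)=[-1,1]$. For fixed $0<\mu_1<1<\mu_2$, put
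$$\psi(r)=1+r^{\mu_1}+r^{\mu_2},\qquad \Phi(z)=\psi(|z|)\,\mathrm{Sgn}(z).$$
The map $\Phi$ acts on vectors componentwise.

### B. Problem formulation

For $N\ge2$ generators, the ED problem is
$$\min\ \sum_i C_i(P_i)\quad\text{subject to}\quad \sum_iP_i=P_{\rm tot},\qquad P_i\in\mathcal P_i\subset\mathbb R^d. \tag{1}$$

**Assumption 1.** Each $C_i:\mathbb R^d\to\mathbb R$ is convex. Each $\mathcal P_i$ is compact and convex, with $\ell_\infty$-diameter at most $D$. The demand $P_{\rm tot}$ lies in the interior of $\sum_i\mathcal P_i$.

Let $F_i$ equal $C_i$ on $\mathcal P_i$ and $+\infty$ elsewhere, and let $F(P)=\sum_iF_i(P_i)$. By convex duality there are an optimal dispatch $P^*$ and a price $\lambda^*\in\bigcap_i\partial F_i(P_i^*)$. Define
$$f_i(z)=F_i(z)-F_i(P_i^*)-\langle\lambda^*,z-P_i^*\rangle\ge0.$$
For a feasible $P$, the optimality gap is $E=F(P)-F(P^*)=\sum_if_i(P_i)$.

### C. Two lemmas on cuts

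The first lemma concerns a single generator. Its use of support values as a potential follows the mean-width method of [10], [11].

**Lemma 1.** *Consider points $(x_k,y_k)$ and functions $\ell_k(x,y)=g_kx+y-b_k$ with $|g_k|\le1$, for $k=1,\dots,m$. Let $W\ge0$. Suppose that $\ell_k(x_j,y_j)\le0$ for $j>k$, and $\ell_k(x_j,y_j)\le W$ for $j\le k$. Then, for every integer $n\ge1$,*
$$\sum_k\ell_k(x_k,y_k)^+\le\frac4n\sum_{k<m}|x_{k+1}-x_k|+(n+1)W.$$

*Proof.* For $k=1,\dots,m+1$, define
$$\beta_k(g)=\max_j\big(gx_j+y_j-W\mathbf 1_{j<k}\big),\qquad h_k(x)=\min_{|g|\le1}\big(\beta_k(g)-gx\big).$$
Both are nonincreasing in $k$, and $\beta_{m+1}=\beta_1-W$. Since $h_k(x_k)\ge y_k$ and $\beta_{k+1}(g_k)\le b_k$,
$$\ell_k(x_k,y_k)^+\le (h_k-h_{k+1})(x_k).$$

Define $\tilde h_k$ in the same way as $h_k$, with $g$ restricted to the grid $\{-1,-1+2/n,\dots,1\}$. The difference $\tilde h_k-\tilde h_{k+1}$ is at most the sum of $\beta_k-\beta_{k+1}$ over the grid. Hence
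$$\sum_k(\tilde h_k-\tilde h_{k+1})(x_k)\le(n+1)W.$$

For a grid value $g$, the line $\beta_k(g)-gx$ touches both concave functions $h_k$ and $\tilde h_k$ at a point $x_j$ attaining $\beta_k(g)$. Between the contact points of adjacent grid values, both derivatives lie in one interval of length $2/n$. Beyond the extreme contact points, the derivatives agree. So $\varphi_k=\tilde h_k-h_k$ is $(2/n)$-Lipschitz. Also $\varphi_{m+1}=\varphi_1$. With $x_{m+1}=x_1$,
$$\sum_k(\varphi_{k+1}-\varphi_k)(x_k)=\sum_k\big(\varphi_{k+1}(x_k)-\varphi_{k+1}(x_{k+1})\big)\le\frac4n\sum_{k<m}|x_{k+1}-x_k|.$$
Adding the two estimates proves the lemma. ∎

The second lemma couples $N$ generators through a common coefficient of unrestricted size. Let $x_i,y_i$ be real functions on $[0,T]$ such that
$$\sum_i\big|[x_i]_s^t\big|\le|t-s|,\qquad \sum_iy_i\ \text{is constant},\qquad \sum_i(\max x_i-\min x_i)\le R. \tag{2}$$
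A *cut* with interval $[s,e]\subset[0,T]$ and *level* $\nu\in\{\pm2^j:j\in\mathbb Z\}$ is a family
$$\ell_i(t)=g_ix_i(t)+\nu y_i(t)-b_i,\qquad |g_i|\le1,$$
such that $\ell_i(t)\le0$ for all $i$ and all $t\ge e$, and whose *depth* $a=\sum_i\ell_i(s)$ is positive. The cut is *regular* if $\sum_i\ell_i(s)^-\le a$.

**Lemma 2.** *For finitely many regular cuts with disjoint intervals and depths $a_k$, and for every integer $n\ge2$,*
$$\sum_ka_k\le KN^2\ln(Nn)\,\big(T/n+nR\big).$$

*Proof.* We introduce a clock, show that few levels can use it simultaneously, and charge every depth to it.

*Step 1: The clock.* Put $\theta=1/(Nn^2)$. For $\sigma=\pm1$, define
$$S_i^\sigma(t)=\max_{t\le t'\le T}\big(\sigma x_i(t')-\theta t'\big),\qquad \rho_i^\sigma(t)=S_i^\sigma(t)+\theta t-\sigma x_i(t)\ge0,$$
$$\pi(t)=\theta t-\sum_{i,\sigma}S_i^\sigma(t).$$
Each $S_i^\sigma$ is continuous and nonincreasing. Therefore, for $s\le t$,
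$$[\pi]_s^t\ge\theta(t-s),\qquad [\pi]_0^T\le(2N+1)\theta T+2R\le 3T/n^2+2R. \tag{3}$$

For any cut, $\sum_i\ell_i$ is 1-Lipschitz by (2). For $e\le t\le t'$, this gives
$$\sum_i|\ell_i(t)|\le t-s,\qquad |\nu|\,\big|[y_i]_t^{t'}\big|\le2(t'-s). \tag{4}$$

Call a cut, regular or not, *fresh at $t$* if $t\ge e$ and $[\pi]_s^t\le a/2$. In that case $t-s\le a/(2\theta)$. Let $I=\{i:|g_i|\ge\theta\}$. For $i\in I$, put $\sigma_i=\operatorname{sign}g_i$ and $\rho_i=\rho_i^{\sigma_i}(t)$. Then
$$\sigma_i\big(x_i(s)-x_i(t)\big)\le\rho_i+S_i^{\sigma_i}(s)-S_i^{\sigma_i}(t).$$
Now use the identity $a+\sum_i|\ell_i(t)|=\sum_ig_i(x_i(s)-x_i(t))$. The indices outside $I$ contribute at most $\theta(t-s)$ to its right side. So a fresh cut satisfies
$$\frac a2+\sum_i|\ell_i(t)|\le\sum_{i\in I}|g_i|\rho_i. \tag{5}$$
In particular, some $i\in I$ has $\rho_i\ge a/(2N)$. Label the cut by one such pair $(i,\sigma_i)$. No cut is fresh at $T$, because every $\rho_i^\sigma(T)$ vanishes.

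*Step 2: Few levels are fresh at one time.* Take two cuts that are fresh at $t$ and have the same label. Mark the data of the second by primes. Suppose that
$$\eta:=|\nu'/\nu|<\theta^3/(4N^2).$$
For $i\in I'$, let $t_i\ge t$ attain $S_i^{\sigma_i'}(t)$. Applying (4) to the first cut gives
$$0\ge\ell_i'(t_i)\ge\ell_i'(t)+|g_i'|\rho_i'+\theta^2(t_i-t)-2\eta(t_i-s).$$
Since $2\eta\le\theta^2$ and $t-s\le a/(2\theta)$,
$$|g_i'|\rho_i'\le|\ell_i'(t)|+\eta a/\theta. \tag{6}$$
Summing (6) and using (5) for the second cut yields $a'/2\le N\eta a/\theta$. By (4) and freshness,
$$|\ell_i'(t)|\le a'/(2\theta)\le N\eta a/\theta^2.$$
Substituting in (6) gives $\rho_i'\le2N\eta a/\theta^3<a/(2N)$ for every $i\in I'$. This contradicts the choice of the common label.

There are $2N$ labels, and levels are signed powers of two. Hence the cuts fresh at any one time have at most
$$H=4N\big(1+\log_2(4N^2/\theta^3)\big)\le KN\ln(Nn)$$
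different levels.

*Step 3: Charging one level.* Put $\Gamma=8N(n+1)$. Fix a level, and list the given cuts of that level in time order as $\ell^k$, with intervals $[s_k,e_k]$. Let $A(t)=\sum_{e_k\le t}a_k$. We claim that if $t\ge e_1$ and
$$A(t)>\Gamma\,[\pi]_{s_1}^t, \tag{7}$$
then some cut of this level is fresh at $t$.

Let $W_i$ be the maximum of $\ell_i^k(s_j)^+$ over $j\le k$ with $e_k\le t$. Apply Lemma 1 to the points $(x_i(s_k),\nu y_i(s_k))$ and sum over $i$:
$$A(t)\le\frac4n(t-s_1)+(n+1)\sum_iW_i.$$
By (3) and (7), the first term is at most $A(t)/2$. So there are $i$ and $j\le k$ with $W_i=\ell_i^k(s_j)\ge4A(t)/\Gamma$.

If $a_j\ge W_i/2$, select the cut $\ell^j$. Otherwise, replace its $i$-th member by $\ell_i^k$. By regularity, this produces a cut with interval $[s_j,e_k]$ and depth at least $W_i-a_j>W_i/2$. In either case the depth exceeds $2[\pi]_{s_1}^t$, which proves the claim.

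Let $t^*$ be the first time $t\ge e_1$ that lies in no interval $(s_k,e_k)$ and at which (7) fails. It exists because (7) fails at $T$, and $A$ is constant on each closed gap between the intervals. The cuts ending by $t^*$ have total depth at most $\Gamma[\pi]_{s_1}^{t^*}$. Call $[s_1,t^*)$ a *block*, remove those cuts, and repeat with the remaining ones.

*Step 4: Summing over levels.* Blocks of one level are disjoint. A time in a block either lies in the interval of a given cut of that level, or has a fresh cut of that level. Each time thus belongs to at most $H+1$ blocks. Hence $\sum_ka_k\le\Gamma(H+1)[\pi]_0^T$, and (3) completes the proof. ∎

## III. Distributed Fixed-Time Algorithm

### A. Update law

Starting from a feasible dispatch, the generators follow
$$\dot P_i=\sum_{j\in\mathcal N_i(t)}\big(p\,\phi_{ij}+\omega_{ij}\big),\qquad \phi_{ij}=-\phi_{ji}\in\Phi(\lambda_j-\lambda_i),\qquad\lambda_i\in\partial F_i(P_i). \tag{8}$$
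Here $\mathcal N_i(t)$ is the set of neighbors of $i$. A *solution* consists of a locally absolutely continuous $P$ and a measurable $\lambda$ that satisfy (8) almost everywhere.

**Assumption 2.** The graph depends measurably on time, and is undirected and connected at all times.

**Assumption 3.** The disturbances are measurable, with $\omega_{ij}=-\omega_{ji}$ and $\|\omega_{ij}\|_\infty\le\Delta<p$.

Every solution is feasible at all times. Write
$$\delta=1-\Delta/p,\qquad M(t)=\max_{i,j}\|\lambda_i(t)-\lambda_j(t)\|_\infty.$$

**Remark 1.** For one resource, quadratic costs and inactive limits, (8) is the exchange law of [1] after its price variables have reached $2\alpha_iP_i+\beta_i$. At a kink or a generation limit, $\lambda_i$ is an implicit multiplier. Nodal disturbances that sum to zero and are bounded by $\Delta_0$ can be routed along a spanning tree with $\Delta=\lfloor N/2\rfloor\Delta_0$. Unlike [1], we do not allow disturbances to change the total generation.

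**Lemma 3.** *Along every solution, for almost all $t$ and every optimal dispatch $P^\circ$,*
$$\max\Big\{p\delta,\ \frac{\delta\|\dot P\|_1}{2dN^3}\Big\}M\le-\dot E\le M\|\dot P\|_1,\qquad E\le M\|P-P^\circ\|_1. \tag{9}$$

*Proof.* The costs are locally Lipschitz, so $F(P(t))$ is locally absolutely continuous. The subgradient inequality, applied at times on both sides of $t$, gives the chain rule $\frac{d}{dt}F(P)=\langle\lambda,\dot P\rangle$ almost everywhere. Thus
$$-\dot E=\sum_{\text{edges }\{i,j\}}\langle\lambda_j-\lambda_i,\ p\phi_{ij}+\omega_{ij}\rangle.$$
A component with price difference $z$ contributes at least $p\delta|z|\psi(|z|)$. Summing along a path gives $-\dot E\ge p\delta M$.

The largest difference $\bar z$ across an edge is at least $M/N$, and $\|\dot P\|_1\le2pdN^2\psi(\bar z)$. This gives the other lower bound. The two upper bounds follow from the chain rule and from $E\le\langle\lambda,P-P^\circ\rangle$, after subtracting $\lambda_1$ from every price. ∎

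Existence follows from the standard energy argument for doubly nonlinear equations; compare [14].

**Lemma 4.** *A solution on $[0,\infty)$ exists from every feasible dispatch.*

*Proof.* It suffices to treat $[0,1]$. Let $\Psi$ be the convex function with $\partial\Psi=\Phi$ and $\Psi(0)=0$. Define
$$J_t(\lambda)=\sum_{\text{edges }\{i,j\}}\Big(p\sum_r\Psi(\lambda_j^r-\lambda_i^r)+\langle\omega_{ij},\lambda_j-\lambda_i\rangle\Big).$$
Then (8) reads $-\dot P\in\partial J_t(\lambda)$, $\lambda\in\partial F(P)$.

Replace $F$ by its Moreau envelope $F_\epsilon$. The resulting differential inclusion has a local solution $P_\epsilon$ [15], with $\lambda_\epsilon=\nabla F_\epsilon(P_\epsilon)$. It satisfies
$$F_\epsilon(P_\epsilon(t))+\int_0^t\big(J_s(\lambda_\epsilon)+J_s^*(-\dot P_\epsilon)\big)\,ds\le F(P(0)), \tag{10}$$
where $J_s^*$ is the convex conjugate. Both integrands are nonnegative. Hence $P_\epsilon$ extends to $[0,1]$ and stays within $O(\sqrt\epsilon)$ of $\prod_i\mathcal P_i$.

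Put $q=1+\mu_2$. Inequality (10) bounds the price spread $M_\epsilon$ in $L^q$, and $\dot P_\epsilon$ in $L^{q/(q-1)}$. By Assumption 1, the total demand can be displaced by a fixed amount in the direction of $\lambda_{\epsilon,1}$. The subgradient inequality at a dispatch with that total gives $\|\lambda_\epsilon\|=O(1+M_\epsilon)$.

Along a subsequence, $P_\epsilon\to P$ uniformly, while $\lambda_\epsilon\to\lambda$ and $\dot P_\epsilon\to\dot P$ weakly. Pass to the limit in the subgradient inequality, integrated over measurable sets of times. This gives $\lambda\in\partial F(P)$ almost everywhere. Lower semicontinuity in (10) and the chain rule give
$$\int_0^1\big(J_t(\lambda)+J_t^*(-\dot P)+\langle\lambda,\dot P\rangle\big)\,dt\le0.$$
The integrand is nonnegative by Fenchel's inequality, so it vanishes. This is $-\dot P\in\partial J_t(\lambda)$. ∎

Since $E$ is nonincreasing, the optimal set is Lyapunov stable and is never left. The *settling time* of a solution is $T^*=\inf\{t:E(t)=0\}$. For fixed $p,\Delta,D,\mu_1,\mu_2$, let $\mathcal T_d(N)$ be the supremum of $T^*$ over all data satisfying Assumptions 1–3 and all solutions. This is the best deadline that is independent of the costs.

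### B. One resource

Here a threshold argument suffices, of the kind used in adversarial load balancing [16].

**Theorem 1.** *For $d=1$, every solution satisfies $T^*\le\|P(0)-P^*\|_1/(2p\delta)$. Hence $\mathcal T_1(N)\le ND/(2p\delta)$, with equality for even $N$.*

*Proof.* Let $[a_i,b_i]=\{f_i=0\}$. Put $V=\sum_i(P_i-b_i)^+$ and $S=\{i:\lambda_i>\lambda^*\}$. By convexity, $P_i>b_i$ implies $i\in S$, and $i\in S$ implies $P_i\ge b_i$. Also, $\dot P_i=0$ almost everywhere on $\{P_i=b_i\}$. Hence $\dot V=\sum_{i\in S}\dot P_i$ almost everywhere.

If $V>0$, then $S$ is nonempty, and load balance prevents it from containing all generators. At least one edge leaves $S$, and each such edge removes output from $S$ at rate at least $p\delta$. So $\dot V\le-p\delta$ while $V>0$. Moreover, $V(0)\le\frac12\|P(0)-P^*\|_1$.

The same argument applies to $\sum_i(a_i-P_i)^+$, and $E=0$ once both sums vanish. Equality is shown in Section IV-A. ∎

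### C. Two resources

With coupled resources, a high price for one resource no longer implies that a generator produces too much of it. We bound the length of the trajectory instead.

**Theorem 2 (Polynomial deadline).** *There is an absolute constant $K$ such that*
$$\mathcal T_2(N)\le K\,\frac{N^{14}D}{p\,\delta^4}.$$

*Proof.* Before $T^*$, Lemma 3 gives $M>0$ and $\|\dot P\|_1\ge p\delta$ almost everywhere. It therefore suffices to bound the $\ell_1$-length of $P$ on $[0,T^*)$ by $KN^{14}\delta^{-3}D$.

Let $D(t)$ be the largest $\ell_\infty$-diameter of the sets $P_i([t,T^*))$. By (9), $\dot E\le-p\delta E/(2ND)$. So the closure of $P([t,T^*))$ contains an optimal point, even if $T^*=\infty$. It follows that $E/M\le2ND(t)$.

Take $[t_0,t_1]\subset[0,T^*)$ on which $D_0/2<D(t)\le D_0$, and let $L$ be the length of $P$ on this interval. We prove that
$$L\le KN^{14}\delta^{-3}D_0. \tag{11}$$
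Summing over $D_0=2^{-j}D$ then proves the theorem.

*Step 1: From length to cuts.* By (9),
$$\frac{\delta L}{4N^3}\le\int_{t_0}^{t_1}\frac EM\cdot\frac{-\dot E}E\,dt.$$
Put $q=8N$. Divide $[t_0,t_1]$ into consecutive pieces on which $E$ falls by the factor $q$, the last piece possibly being incomplete. In piece $k$, choose a time $s_k$ at which (8) holds and $A_k:=E(s_k)/M(s_k)$ is at least $1/\ln q$ times the integral over that piece.

Discard the last two pieces, or all of them if there are fewer. Of the rest, keep the even or the odd ones, whichever have the larger sum of $A_k$. Then
$$\sum_kA_k\ge\frac{\delta L}{8N^3\ln q}-2ND_0. \tag{12}$$
Define $e_k$ by $E(e_k)=E(s_k)/q$. The intervals $[s_k,e_k]$ are disjoint and lie in $[t_0,t_1]$.

For $s=s_k$, put $\gamma_i=(\lambda_i(s)-\lambda^*)/M(s)$ and
$$\ell_i(t)=\frac{f_i(P_i(s))-E(s)/q}{M(s)}+\langle\gamma_i,[P_i]_s^t\rangle.$$
By convexity and $f_i\le E$, we have $\ell_i(t)\le0$ for all $t\ge e_k$. Furthermore,
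$$\|\gamma_i-\gamma_j\|_\infty\le1,\qquad\sum_i\ell_i(s_k)=\tfrac78A_k.$$

*Step 2: Only one price direction can be large.* By load balance, $\sum_i\ell_i(t)\ge-\|[P]_{s_k}^t\|_1$. So $-2ND_0\le\ell_i(t)\le0$ for $e_k\le t<T^*$.

Some generator $i_0$ visits two points of $P_{i_0}([t_1,T^*))$ whose difference $w$ satisfies $\|w\|_\infty>D_0/2$. After exchanging the resources if necessary, $w=w^1(1,\sigma)$ with $|\sigma|\le1$. For every $k$ we have $|\langle\gamma_{i_0},w\rangle|\le2ND_0$. Therefore, for every $k$ and $i$,
$$|\gamma_i^1+\sigma\gamma_i^2|\le4N+2\le5N. \tag{13}$$
Fix an integer $n\ge2$, and split the indices $k$ into two classes.

*Step 3: Indices with $\max_i|\gamma_i^2|\le2$.* Here $\|\gamma_i\|_\infty\le6N$. For a fixed generator, discard the functions with $\gamma_i=0$, which are nonpositive. Sort the others into four groups by the position and sign of a component of $\gamma_i$ of largest modulus. After division by $\|\gamma_i\|_\infty$, Lemma 1 applies to each group with $W=2D_0$. Summing over groups and generators bounds the sum of $A_k$ over this class by
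$$KN\,(L/n+nND_0).$$

*Step 4: Indices with $\max_i|\gamma_i^2|>2$.* Parametrize the trajectory on $[t_0,t_1]$ by length, and set
$$x_i=P_i^1,\qquad y_i=(P_i^2-\sigma P_i^1)/(5N).$$
Then (2) holds with $T=L$ and $R=ND_0$.

For a given $k$, the numbers $\gamma_i^2$ have one sign and differ by at most a factor of two. Choose a signed power of two $\nu$ such that $\kappa_i=\nu/\gamma_i^2\in[\frac14,1]$ for all $i$. By (13), the functions $\kappa_i\ell_i/(5N)$ have the form required of a cut of level $\nu$. Since $f_i\ge0$,
$$\sum_i\kappa_i\ell_i(s_k)\ge\frac{A_k}4-\frac{A_k}8=\frac{A_k}8,\qquad \sum_i\kappa_i\ell_i(s_k)^-\le\frac{A_k}8.$$
They thus form a regular cut of depth at least $A_k/(40N)$. Lemma 2 bounds the sum of $A_k$ over this class by
$$KN^3\ln(Nn)\,(L/n+nND_0).$$

*Step 5: Conclusion.* Combining both classes with (12) gives
$$L\le K\delta^{-1}N^6\ln^2(Nn)\,\big(L/n+nND_0\big).$$
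Take $n=\lceil K'N^{13/2}\delta^{-3/2}\rceil$, with $K'$ a sufficiently large absolute constant. The factor before the last parenthesis is then at most $n/2$. Hence $L\le n^2ND_0$, which gives (11). ∎

**Remark 2.** A prescribed deadline $\bar T$ is met by any gain $p\ge\max\{2\Delta,\,16KN^{14}D/\bar T\}$. This choice uses no information about the costs or the switching signal. The exponent 14 has not been optimized. The proof uses only (9), so it also covers other feasible dynamics that satisfy those inequalities.

### D. Three or more resources

The proof above reduces the large common price to a single number, whose values can be ordered by magnitude. With three resources, the ratio of two large prices can carry many time scales at once.

**Theorem 3 (Doubly exponential lower bound).** *Let $d\ge3$ and $0<\Delta<p$. There are $\gamma>0$ and $N_0$, depending only on $\Delta/p$, such that*
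$$\mathcal T_d(N)\ge2^{2^{\gamma N}}\,\frac Dp\qquad\text{for all }N\ge N_0.$$
*The bound holds already for piecewise-linear costs, cubes $\mathcal P_i$, and the fixed complete bipartite graph $K_{2,N-2}$.*

*Proof.* Additional resources can be held constant, so let $d=3$. After rescaling time and output, take $p=\frac12$, $\mathcal P_i=[-1,1]^3$ and $P_{\rm tot}=0$. We first construct a trajectory and prices, and then fit costs to them. Winding curves with a slow drift also appear in [13], and fitting a convex function with rapidly decreasing slopes is a device of [8], [9].

*Step 1: An oscillator.* Let $\kappa\ge0$, $c>0$ and $0<r\le1$. Define periodic functions $X$ and $\sigma$ by four phases:

1. $X$ rises from $-1$ to $1$ at unit speed, with $\sigma=1$.
2. $X$ rests for time $r$, while $\sigma$ moves linearly to $-1$.
3. $X$ falls to $-1$ at unit speed, with $\sigma=-1$.
4. $X$ rests for time $r$, while $\sigma$ moves linearly to $1$.

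Let $Z(0)=0$, with $\dot Z=-c$ during rests and $\dot Z=cr/2$ during motion. Then $Z$ is periodic. Put $G=\kappa X-c\sigma$ and $U=Z-\kappa X^2/2$. For $s<t$,
$$\Xi(s,t):=G(s)[X]_s^t+[U]_s^t=-\tfrac\kappa2\big([X]_s^t\big)^2-c\sigma(s)[X]_s^t+[Z]_s^t. \tag{14}$$
The function $\Xi$ is bounded. Also, $G$ is Lipschitz and $G\dot X+\dot U\le-c/2$ almost everywhere. So there is $\tau>0$ with
$$\Xi(s,t)\le-\tfrac c4(t-s)\qquad\text{whenever }t-s\le\tau. \tag{15}$$

We use two types of oscillator. *Type A* has $(\kappa,c,r)=(0,1,\Delta)$. By (14), it satisfies $\Xi\le2(t-s)$ for all $s<t$.

*Type B* has $\kappa=\frac12$, $c\le\frac18$ and $r=2c$. It satisfies
$$\Xi(s,t)\le c^2(t-s)\qquad\text{for all }s<t. \tag{16}$$
Indeed, $\dot Z\le c^2$, which settles the case $\sigma(s)[X]_s^t\ge0$. Otherwise $[s,t]$ contains at least half of a rest, so $[Z]_s^t\le c^2(t-s)-c^2$. The other two terms of (14) total at most $c^2$.

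The gap between $c$ in (15) and $c^2$ in (16) will produce the double exponential.

*Step 2: Stacking oscillators.* Set
$$Q=\lceil128/\Delta\rceil,\qquad m=\lfloor(N-2)\Delta/(5Q)\rfloor,\qquad J=N-2-mQ\ge4mQ/\Delta.$$
Assume that $N$ is large enough to give $m\ge1$. Take $J$ oscillators of type A, with weight $w_n=1$. Follow them by $m$ oscillators of type B, with weight $w_n=64$ and parameters $c_1=\frac18$, $c_{j+1}=4c_j^2$. Put
$$b=64c_m^2=4\cdot2^{-2^m},\qquad T=\frac1{3b},\qquad\beta=\frac b{4N},\qquad B=1+\frac{128}\beta.$$

Run oscillator $n$ on a time scale $h_n$:
$$X_n(t)=w_nh_nX(t/h_n),\qquad U_n(t)=w_nh_nU(t/h_n),\qquad G_n(t)=G(t/h_n).$$
Let $\Xi_n=G_n(s)[X_n]_s^t+[U_n]_s^t$, and let $\tau_n$ be the constant in (15) for this oscillator. Put $r_n=\sum_{j>n}B^{j-n}G_j$.

Choose the $h_n$ from the last to the first, each sufficiently small. We can then arrange that $\tau_nh_n$ increases with $n$, and that
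$$\sum_{j<n}\sup|\Xi_j|\le b\tau_nh_n,\qquad \operatorname{Lip}(r_n)\sup|X_n|\le\frac\beta2,\qquad\sum_n\big(|X_n|+|U_n|\big)\le1. \tag{17}$$

With $\bar U=\sum_nU_n-3bt$, we claim that
$$\sum_nG_n(s)[X_n]_s^t+[\bar U]_s^t\le-b(t-s)\qquad\text{for all }s<t. \tag{18}$$
Let $n$ be the largest index with $\tau_nh_n<t-s$. If there is none, (15) proves the claim. Otherwise, the oscillators before $n$ contribute at most $b(t-s)$, and those after $n$ obey (15) multiplied by their weights. There are three cases for $n$ itself:

- If it has type A, it contributes at most $2(t-s)$. The first type B oscillator cancels this, since $64c_1/4=2$.
- If it is the $j$-th of type B with $j<m$, the next oscillator cancels it, since $64c_j^2=64c_{j+1}/4$.
- If it is the last oscillator, it contributes at most $b(t-s)$.

Adding the drift $-3b(t-s)$ gives (18).

*Step 3: The first resource.* Two generators are hubs, named $+$ and $-$. Each of the other $N-2$ generators is adjacent to both hubs. A type A oscillator is assigned to one generator, with output $x_i=X_n$. A type B oscillator is shared by $Q$ generators, each with output $x_i=X_n/Q$. In both cases the price is $g_i=G_n$. For the hubs, put
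$$x_\pm=\tfrac12\Big(\pm\bar U-\sum_nX_n\Big),\qquad g_\pm=\pm1.$$
The outputs sum to zero, and the left side of (18) equals $\sum_ig_i(s)[x_i]_s^t$.

For a generator that is not a hub, let $\chi_i=0$ if it has type A and is moving, and let $\chi_i=1$ otherwise. Put
$$\zeta=-\frac{\dot{\bar U}+\sum_i\chi_i}{N-2},\qquad \xi_i^\pm=\tfrac12(\chi_i\pm\dot x_i+\zeta).$$
Send the flow $\xi_i^+$ from hub $+$ to $i$, and the flow $\xi_i^-$ from $i$ to hub $-$. These flows produce the required derivatives of all outputs.

For type A, $\dot U_n+\chi_i$ equals $0$ or $\Delta/2$. For type B, $|\dot U_n|\le40$. Hence
$$|\zeta|\le\frac{J\Delta/2+m(Q+40)+3}{J}\le\Delta.$$

We compare $\xi_i^+$ with $\frac12\mathrm{Sgn}(1-g_i)$, and $\xi_i^-$ with $\frac12\mathrm{Sgn}(g_i+1)$. A moving type A generator has $g_i=-\dot x_i\in\{-1,1\}$, so $\dot x_i/2$ and $-\dot x_i/2$ belong to these two sets, respectively. Every other generator apart from the hubs has $|g_i|<1$ and $|\dot x_i|\le64/Q\le\Delta/2$ almost everywhere. Every flow is therefore within $3\Delta/4$ of a value allowed by the signum term of (8).

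*Step 4: The other two resources.* To obtain separate costs, we need an inequality like (18) for each generator. Give the second and third resources the common prices
$$1\qquad\text{and}\qquad\nu(t)=\sum_nB^nG_n(t).$$
Assign to oscillator $n$ the outputs
$$u_n=r_nX_n-2\beta t,\qquad v_n=-B^{-n}X_n,$$
shared equally among its generators. Direct substitution gives
$$G_n(s)[X_n]_s^t+[u_n]_s^t+\nu(s)[v_n]_s^t=[r_n]_s^t\,X_n(t)-\sum_{j<n}B^{j-n}G_j(s)[X_n]_s^t-2\beta(t-s).$$
By (17) and the choice of $B$, this lies between $-3\beta(t-s)$ and $-\beta(t-s)$.

For hub $-$, put $u_-=x_--2\beta t$ and $v_-=0$. Its corresponding expression equals $-2\beta(t-s)$. Define $u_+$ and $v_+$ by load balance. The expressions of all generators sum to the left side of (18). So that of hub $+$ is at most $(-b+3N\beta)(t-s)\le-\beta(t-s)$.

Now put
$$P_i=(x_i,\ \varepsilon u_i,\ \varepsilon v_i),\qquad\hat\lambda_i=(g_i,\ 1/\varepsilon,\ \nu/\varepsilon).$$
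For small $\varepsilon>0$, the dispatch $P$ is feasible on $[0,T]$. Its last two components can be driven by flows of size at most $\frac12$ on a spanning tree. Law (8) allows these flows, because the corresponding prices agree. For every generator,
$$\langle\hat\lambda_i(s),[P_i]_s^t\rangle\le-\frac\beta Q(t-s),\qquad0\le s<t\le T. \tag{19}$$

*Step 5: The costs.* Partition $[0,T]$ into finitely many cells $[t_k,t_{k+1}]$, whose endpoints include all phase changes of the oscillators. Let $\hat\lambda_{i,k}$ be the value of $\hat\lambda_i$ at the midpoint of cell $k$. This preserves the signs of the price differences on all edges.

The functions $\hat\lambda_i$ and $P_i$ are Lipschitz. So, for a fine partition, (19) holds for $s$ in cell $k$ with $\hat\lambda_{i,k}$ in place of $\hat\lambda_i(s)$, and with $\beta'=\beta/(2Q)$ in place of $\beta/Q$. Choose $\Lambda\ge\beta'$ such that $|\langle\hat\lambda_{i,k},[P_i]_s^t\rangle|\le\Lambda|t-s|$ for all $i,k,s,t$.

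On cell $k$, define the actual price by
$$\lambda_i=\alpha_k\hat\lambda_{i,k},\qquad\alpha_k=\alpha_0(\beta'/\Lambda)^k.$$
Take $\alpha_0>0$ so small that the two power terms in (8) change each flow by at most $\Delta/4$. By Step 3, the flows then satisfy (8) with disturbances bounded by $\Delta$.

Let $V_i(t)=\int_0^t\langle\lambda_i,\dot P_i\rangle\,ds$. On cell $k$, its derivative lies in $[-\alpha_k\Lambda,-\alpha_k\beta']$. Define
$$A_{i,k}(z)=V_i(t_k)+\alpha_k\langle\hat\lambda_{i,k},z-P_i(t_k)\rangle,\qquad C_i=\max_kA_{i,k}.$$
On cell $k$ we have $A_{i,k}(P_i(t))=V_i(t)$. Since $\alpha_{k+1}\Lambda=\alpha_k\beta'$,
$$A_{i,k}(P_i(t))\le V_i(t_{k+1})-\alpha_k\beta'(t-t_{k+1})\le V_i(t)\qquad(t\ge t_{k+1}),$$
$$A_{i,k}(P_i(t))\le V_i(t_k)+\alpha_k\Lambda(t_k-t)\le V_i(t)\qquad(t\le t_k).$$
Thus $C_i(P_i(t))=V_i(t)$ and $\lambda_i(t)\in\partial C_i(P_i(t))$.

We have constructed a solution on $[0,T]$, and Lemma 4 extends it. Its total cost decreases strictly on $[0,T]$, so $T^*\ge T=2^{2^m}/12$. Since $m$ grows linearly with $N$, undoing the rescaling proves the theorem. ∎

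**Remark 3.** The costs constructed here have very many pieces, with widely different slopes. The theorem concerns guarantees that are uniform over the costs. It does not assert slow convergence for well-conditioned instances.

## IV. Case Studies

Both examples are analytical.

### A. A path that attains the one-resource bound

Take a path with an even number $N$ of generators, and let $\mathcal P_i=[0,D]$. Those in the left half start at $D$ and have cost $\epsilon P_i$. Those in the right half start at $0$ and have zero cost. Let a disturbance of size $\Delta$ oppose the flow on the middle edge, which then carries $p\psi(\epsilon)-\Delta$.

Prices agree within each half. For small $\epsilon>0$, flows of size at most $p$ on the other edges distribute the transfer equally among the generators. This solution settles at time
$$\frac{ND}{2\,(p\psi(\epsilon)-\Delta)}.$$
Letting $\epsilon\to0$ proves the equality in Theorem 1.

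### B. Heat and power from an infeasible start

Consider combined heat and power units, so that $d=2$, with convex operating regions satisfying Assumption 1. Assigning each load to a nearby generator, as in [1], balances the demand but may violate these regions. Suppose that $\mathcal P_i$ and the initial assignment of generator $i$ lie in a common square of side $D$.

First run (8) on these squares, with costs $\operatorname{dist}(\cdot,\mathcal P_i)$. The optimal value is zero, so the dispatch is feasible by the deadline $\bar T$ of Remark 2. At time $\bar T$, each generator switches to its true cost and region. The dispatch is optimal by time $2\bar T$, whatever those convex costs are.

## V. Conclusion

For the signum exchange law with disturbances that conserve the total, the number of coupled resources decides whether a cost-independent deadline is scalable. The deadline is linear in the number of generators for one resource and at most polynomial for two. For three or more resources and any positive disturbance bound, it is at least doubly exponential. The best exponent for two resources, upper bounds for three, the undisturbed three-resource case, and sampled implementations are not addressed here.

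## References

[1] M. Baranwal, K. Garg, D. Panagou, and A. O. Hero, "Robust distributed fixed-time economic dispatch under time-varying topology," *IEEE Control Syst. Lett.*, vol. 5, 2021. arXiv:1910.14214.

[2] T. T. Doan and A. Olshevsky, "Distributed resource allocation on dynamic networks in quadratic time," *Syst. Control Lett.*, vol. 99, 2017.

[3] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, 2006.

[4] G. Chen, J. Ren, and E. N. Feng, "Distributed finite-time economic dispatch of a network of energy resources," *IEEE Trans. Smart Grid*, vol. 8, 2017.

[5] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[6] K. Garg and D. Panagou, "Fixed-time stable gradient flows: Applications to continuous-time optimization," *IEEE Trans. Autom. Control*, vol. 66, 2021.

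[7] M. Doostmohammadian and S. Pequito, "Low-bit distributed constrained optimization with application to optimal scheduling and allocation," arXiv:2610.24431, 2026.

[8] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity," *Trans. Amer. Math. Soc.*, vol. 362, 2010.

[9] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, vol. 195, 2022. arXiv:2001.07999.

[10] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, 1991.

[11] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *J. Geom. Anal.*, vol. 25, 2015.

[12] E. Stepanov and Y. Teplitskaya, "Self-contracted curves have finite length," *J. London Math. Soc.*, vol. 96, 2017.

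[13] A. Daniilidis, R. Deville, and E. Durand-Cartagena, "Metric and geometric relaxations of self-contracted curves," *J. Optim. Theory Appl.*, vol. 182, 2019. arXiv:1802.09637.

[14] P. Colli and A. Visintin, "On a class of doubly nonlinear evolution equations," *Comm. Partial Differential Equations*, vol. 15, 1990.

[15] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[16] E. Anshelevich, D. Kempe, and J. Kleinberg, "Stability of load balancing algorithms in dynamic adversarial systems," *SIAM J. Comput.*, vol. 37, 2008.
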